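# A DIRECT PROOF OF KRUGER'S THEOREM ON WEAK INF-STATIONARITY

Claude

*Autonomous unpublished manuscript*

**Abstract**

Kruger's two strict constants of inf-stationarity coincide at any point of a complete metric space where the function is finite and near which it is lower semicontinuous. A short self-contained proof is given of this equality and of the accompanying relations, which need neither completeness nor semicontinuity. No variational principle is invoked. The equality is obtained from a single inequality, which is first summed and then passed to the limit.

**Key words:** Variational analysis, stationarity, regularity, slope, complete metric space, proximal iteration.

## 1 Introduction

The rate at which a function on a metric space decreases near a point can be measured in two ways. One can divide the decrease over a ball by its radius, or divide the decrease at each point by the distance to that point. The resulting constants differ in general. The main theorem of Kruger [13, Theorem 1] compares their "strict" versions, in which the base point also varies, and shows that these agree for a lower semicontinuous function on a complete space. This note proves all four assertions of that theorem under the original assumptions.

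The proof in [13], based on an idea of B. Kummer, applies the Ekeland variational principle [7] on a small ball. The related slope estimates of Ioffe [11] and of Azé and Corvellec [3] rest on the same principle, whose proof contains the main work. The recent construction of points of small slope in [6] avoids the principle but assumes that gradient flows exist.

We keep Kummer's plan of looking for a point of small slope inside a ball on which the function decreases little. The point is found by repeatedly minimizing, up to summable errors, the function plus a multiple of the distance to the previous point. Every minimization is over the same ball, and the steps are not required to decrease the function. This removes the order relation, the nested sets and the maximality argument of the usual proofs of Ekeland's principle.

The iteration is of a known kind. It is an inexact proximal point method (cf. Rockafellar [14]) with an unsquared distance. Such methods in metric spaces, and their connection with Ekeland's principle, were studied by Attouch and Soubeyran [1, 2], whose work is the closest to the present argument. A single exact penalized minimization underlies Hiriart-Urruty's finite-dimensional proof of the principle [10], and the telescoping estimate is familiar from Caristi's theorem [4]. No novelty is claimed for these ingredients. The contribution is the short proof of Kruger's theorem that they give.

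Section 2 recalls the basic constants. The theorem is stated and proved in Section 3. Section 4 compares the argument with earlier ones. No cited result is used in the proofs.

Throughout, $(X,d)$ is a metric space, $B_\rho(x)$ is the closed ball with centre $x$ and radius $\rho$, and $[\alpha]_-=\min(\alpha,0)$. The function $\varphi:X\to\mathbb R\cup\{\pm\infty\}$ is finite at $x^\circ$. Since $\varphi$ is fixed, we shorten the notation $\theta[\varphi](x)$ of [13] to $\theta(x)$, and likewise for the other constants.

## 2 Inf-Stationarity and the Basic Constants

For $\rho>0$ and a point $x$ where $\varphi$ is finite, set

$$
\theta_\rho(x)=\inf_{u\in B_\rho(x)}\varphi(u)-\varphi(x),\qquad
\tau_\rho(x)=\inf_{u\in B_\rho(x)\setminus\{x\}}\frac{[\varphi(u)-\varphi(x)]_-}{d(u,x)}.
$$

Both quantities lie in $[-\infty,0]$, with the understanding that $\tau_\rho(x)=0$ if $B_\rho(x)=\{x\}$. The quantity $\tau_\rho(x)$ is nonincreasing in $\rho$. The basic constants are

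$$
\theta(x)=\limsup_{\rho\to+0}\frac{\theta_\rho(x)}{\rho},\qquad
\tau(x)=\lim_{\rho\to+0}\tau_\rho(x). \tag{1}
$$

**Definition 1** ([13]). The function $\varphi$ is called *inf-$\theta$-stationary* at $x$ when $\theta(x)=0$, and *inf-stationary* at $x$ when $\tau(x)=0$.

*Remark 1.* The number $-\tau(x)$ is the slope of De Giorgi, Marino and Tosques [5].

## 3 Weak Inf-Stationarity and the Strict Constants

Put

$$
U_\delta=\{x\in B_\delta(x^\circ):\ |\varphi(x)-\varphi(x^\circ)|\le\delta\}.
$$

As in [13], the upper limit as $x\xrightarrow{\varphi}x^\circ$ means $\lim_{\delta\to+0}\sup_{x\in U_\delta}$. The strict constants are

$$
\hat\theta(x^\circ)=\lim_{\delta\to+0}\ \sup_{x\in U_\delta}\ \sup_{0<\rho\le\delta}\frac{\theta_\rho(x)}{\rho},\qquad
\hat\tau(x^\circ)=\lim_{\delta\to+0}\ \sup_{x\in U_\delta}\ \sup_{0<\rho\le\delta}\tau_\rho(x). \tag{2}
$$

By monotonicity, these limits are infima over $\delta>0$.

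**Definition 2** ([13]). At $x^\circ$, the function $\varphi$ is called

(i) *weakly inf-$\theta$-stationary* when $\hat\theta(x^\circ)=0$, and *strongly inf-$\theta$-regular* otherwise;

(ii) *weakly inf-stationary* when $\hat\tau(x^\circ)=0$, and *strongly inf-regular* otherwise.

**Theorem 1** (Kruger [13]). *Let $X$ be a metric space and let $\varphi:X\to\mathbb R\cup\{\pm\infty\}$ be finite at $x^\circ$. Then*

*(i)* $\hat\theta(x^\circ)\ge\limsup_{x\xrightarrow{\varphi}x^\circ}\theta(x)$;

*(ii)* $\hat\tau(x^\circ)=\limsup_{x\xrightarrow{\varphi}x^\circ}\tau(x)$;

*(iii)* $\hat\tau(x^\circ)\le\hat\theta(x^\circ)$;

*(iv)* $\hat\tau(x^\circ)=\hat\theta(x^\circ)$, *provided that $X$ is complete and $\varphi$ is lower semicontinuous near $x^\circ$.*

*Proof.* (i), (ii) By (1) and the monotonicity of $\tau_\rho(x)$,

$$
\sup_{0<\rho\le\delta}\frac{\theta_\rho(x)}{\rho}\ge\theta(x),\qquad
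\sup_{0<\rho\le\delta}\tau_\rho(x)=\tau(x).
$$

Substitute these relations into (2).

(iii) If $0<d(u,x)\le\rho$, then

$$
\tau_\rho(x)\le\frac{[\varphi(u)-\varphi(x)]_-}{d(u,x)}\le\frac{\varphi(u)-\varphi(x)}{\rho}.
$$

The inequality between the outer terms also holds for $u=x$. Hence $\tau_\rho(x)\le\theta_\rho(x)/\rho$, and (2) gives the assertion.

(iv) In view of (iii), it suffices to show that $\hat\tau(x^\circ)\ge-\sigma$ for every real $\sigma>-\hat\theta(x^\circ)$. Any such $\sigma$ is positive. Let $\delta>0$ be so small that $\varphi$ is lower semicontinuous on $B_{2\delta}(x^\circ)$. By (2), there are $x_0\in U_\delta$ and $\rho\in(0,\delta]$ with $\varepsilon:=\theta_\rho(x_0)+\sigma\rho>0$. Thus

$$
\varphi(x_0)-\varphi(u)\le\sigma\rho-\varepsilon\qquad\text{for all }u\in B:=B_\rho(x_0). \tag{3}
$$

Since $\varphi$ has a finite infimum on $B$, so does $\varphi+\sigma d(\cdot,y)$ for every $y$. We can therefore choose $x_1,x_2,\ldots\in B$ successively so that

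$$
\varphi(x_n)+\sigma d(x_n,x_{n-1})\le\varphi(u)+\sigma d(u,x_{n-1})+\varepsilon/3^n\qquad\text{for all }u\in B. \tag{4}
$$

In particular, every $\varphi(x_n)$ is finite. Take $u=x_{n-1}$ in (4), sum, and use (3):

$$
\sigma\sum_{n=1}^N d(x_n,x_{n-1})\le\varphi(x_0)-\varphi(x_N)+\varepsilon/2\le\sigma\rho-\varepsilon/2\qquad\text{for all }N.
$$

By completeness, $x_n$ converges to a point $x$ with $d(x,x_0)<\rho$. Now let $n\to\infty$ in (4). Lower semicontinuity gives

$$
\varphi(x)\le\varphi(u)+\sigma d(u,x)\qquad\text{for all }u\in B. \tag{5}
$$

From (3) with $u=x$ and (5) with $u=x_0$ we get $|\varphi(x)-\varphi(x_0)|\le\sigma\rho$, so $x\in U_{(2+\sigma)\delta}$. Since $B$ is a neighbourhood of $x$, (5) also gives $\tau(x)\ge-\sigma$. As $\delta$ is arbitrarily small, (ii) yields $\hat\tau(x^\circ)\ge-\sigma$. □

**Corollary 1.1.** *Suppose that $X$ is complete and $\varphi$ is lower semicontinuous near $x^\circ$. Then the two weak stationarity properties in Definition 2 are equivalent, and so are the two strong regularity properties.*

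Neither assumption in (iv) can be dropped, as the following variant of [13, Example 4] shows.

**Example 1.** On $X=(-\infty,1]$, let $\varphi(x)=x$ for $x\le0$ and $\varphi(x)=x-1/(n+1)$ on $I_n=(1/(n+1),1/n]$, $n=1,2,\ldots$. Moving to the left shows that $\tau\le-1$ everywhere. Since $\tau(0)=-1$, we have $\hat\tau(0)=-1$.

Let $y_n$ be the midpoint of $I_n$ and $\rho_n=1/(n+1)$. Then $\varphi\ge0$ on $B_{\rho_n}(y_n)$, so

$$
\theta_{\rho_n}(y_n)/\rho_n\ge-\varphi(y_n)/\rho_n=-1/(2n).
$$

Hence $\hat\theta(0)=0$. Here $X$ is complete, but $\varphi$ is not lower semicontinuous near $0$. If the points $1/n$ are deleted from $X$, the same computations apply to a continuous function on an incomplete space.

## 4 Comparison with Earlier Proofs

Parts (i)–(iii) follow directly from the definitions, both here and in [13]. The simplification is in (iv), where a comparison has to include the proof of any variational principle that is invoked.

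The standard short proof of Ekeland's principle (see [8], or [9, Theorem 3.2] for a concise recent account) uses the sets

$$
S(y)=\{u:\ \varphi(u)+\sigma d(u,y)\le\varphi(y)\}.
$$

One checks that they are closed and that $z\in S(y)$ implies $S(z)\subset S(y)$. One then chooses $x_n$ almost minimizing $\varphi$ on $S(x_{n-1})$ and shows that the sets $S(x_n)$ shrink to a point $x$. Nestedness is used again to conclude that $S(x)=\{x\}$. To deduce (iv), the proof in [13] applies the resulting principle with an auxiliary radius $\rho'<\rho$, which keeps $x$ off the boundary of the ball. It then compensates for the factor $\rho/\rho'$ that this introduces into the slope bound.

The proof above also constructs a sequence, but it has no sets $S(y)$ and so none of their properties to verify. Inequality (4) holds for *every* $u$ in a fixed ball, so the required inequality (5) is simply its limit. One summation gives both the existence of $x$ and its position inside the ball, with no second radius and no change of $\sigma$.

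Two other routes work in the same generality. The transfinite proof in [9] allows arbitrary descent steps, but needs ordinals and a convergence argument at each limit stage. The long orbit or empty value principle [12] needs no order, but requires an abstract theorem on set-valued mappings, a mapping of descent points, and a verification of that theorem's hypothesis. The present proof needs none of these.

*Remark 2.* Inequality (5) is a conclusion of Ekeland type, and it is proved above rather than quoted. The classical principle provides two further properties: the descent inequality $\varphi(x)\le\varphi(x_0)$, and strictness in (5) for $u\ne x$. Theorem 1 needs neither, which is why the rule (4) suffices without any descent constraint.
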